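# Lock-In: The Price of Smooth Drift in Same-Path Rollout Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CERO scheduler of Zong et al. (2026b) divides a rollout budget among prompts over $K$ training rounds. Its same-path regret per prompt is $O(K^{-1/2}+\varepsilon+V)$, where $\varepsilon$ bounds the proxy error and $V$ bounds the variation of the prompt rates. We determine how far the drift term can be reduced when the rates change smoothly. We fix the utility parameter, group size and capacity ratios, take $K$ large, and assume a sufficiently large prompt pool that one round cannot serve in full. For polynomial rates of degree at most $d\ge1$, the minimax regret is $\Theta(\varepsilon^{1/(d+2)}V^{(d+1)/(d+2)})$ whenever $K^{-1/2}\le\varepsilon\le V\le1$. If these rates must be learned from binary rewards, it is $\Theta(K^{-1/(2d+3)})$. For rates that are analytic and bounded on a disc of radius greater than one, we also find the exact order, which under reward feedback is $\exp(-\Theta(\sqrt{\log K}))$. The lower bounds come from a hidden convexity of the same-path objective, which forces a scheduler to fix the order of the prompts before it has learned their trends. The matching upper bounds assume exact offline optimization.

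**Keywords:** Rollout Allocation, Online Resource Allocation, Minimax Regret, Extrapolation

## 1. Introduction

Group-relative reinforcement learning extracts more signal from some prompts than from others, and the useful prompts change during training. Zong et al. (2026b) model this by giving each prompt a time-varying rate and a concave utility of cumulative exposure. They compare their scheduler, CERO, with the best allocation in hindsight along the same rate path. Their regret bound adds an optimization error, a proxy error and the total variation of the rates.

The last term does not vanish if the rates move by a constant over the run. This is plausible for rates that jump without warning. But a scheduler that observes a smooth trend could try to forecast it, which leads to our question:

<p align="center"><i>If the rates follow smooth learning curves, how much of the drift penalty can a scheduler avoid?</i></p>

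The answer depends on a feature of the objective that is absent for fixed rates. Although each utility is concave in exposure, a prompt with a rising rate can be worth more when served entirely early or entirely late than when its exposure is split. Prompts that compete for round capacity must therefore be put in order. We construct instances in which the better order wins by about $\delta$, while reversing the decision after a fraction $\tau$ of training costs about $\tau$. A scheduler that cannot identify the order by time $\tau$ then loses about $\min\{\tau,\delta\}$. We call this effect *lock-in*.

We make three contributions. All concern regret per prompt for large $K$, with fixed model parameters and a round capacity that cannot cover the pool (Assumption 1).

- For polynomial rates of degree at most $d$, we show that the optimal bound is a weighted geometric mean of proxy error and variation, in the range $K^{-1/2}\le\varepsilon\le V\le1$. Under reward feedback the optimal rate is $K^{-1/(2d+3)}$. Even affine drift thus forces regret of order $K^{-1/5}$.
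- For rates that are analytic and bounded on a disc of radius $\rho>1$, we show that a small proxy error $\varepsilon\ge K^{-1/2}$ costs exactly the order $(\log\frac1\varepsilon)^{-1/4}\exp(-\sqrt{\log\rho\,\log(1/\varepsilon)})$. The drift term can be removed, but no polynomial rate remains.
- If only finitely many derivatives are bounded, we show that CERO's linear dependence on $V\in[K^{-1/2},1]$ is optimal, even with exact proxies.

**Relation to prior work.** Zong et al. (2026a,b) prove upper bounds only. The closest lower bound we know is that of Amichay and Mansour (2025), who obtain the exponent $1/5$ for bandits whose rewards *increase* linearly with use. Here returns diminish with use and the drift is exogenous, so the need to commit has a different source. Appendix A discusses these and other connections.

## 2. Same-Path Rollout Optimization

### 2.1 Problem Formulation

We use the model of Zong et al. (2026b). There are $M$ prompts and $K$ rounds. A feasible plan assigns $N_{i,k}\in\{0,\dots,N_{\max}\}$ units to prompt $i$ in round $k$, with at most $C$ units per round and $B$ units overall. One unit consists of $g$ responses. Put
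$$z_{i,k}=\sum_{l\le k}N_{i,l},\qquad R=B/M,\qquad Z=KN_{\max},\qquad U(q,z)=1-e^{-4\lambda qz/R},$$
where $\lambda>0$. Given rates $q_{i,k}\in[0,1/4]$, a plan has value
$$J(\mathbf N)=\sum_{i,k}\big[U(q_{i,k},z_{i,k})-U(q_{i,k},z_{i,k-1})\big].\tag{1}$$
The regret $\operatorname{Reg}$ is the maximum of $J$ minus the value of the executed plan. The variation of the rates is $V_K=\sum_{k<K}\max_i|q_{i,k+1}-q_{i,k}|$. Define
$$\kappa=\frac ZR,\qquad \beta=\frac{KC}{B},\qquad m=\frac{C}{N_{\max}}=\frac{M\beta}{\kappa}.$$
The ratios $\kappa$ and $\beta$ measure how far one prompt and one round can exceed their average shares. The original model requires $1\le\beta\le\kappa$.

**Assumption 1.** We have $1\le\beta<\kappa$ and $gN_{\max}\ge2$. The number $m$ is an integer, and $M\ge\max\{16\kappa,\,m+8\}$.

The experiments of Zong et al. (2026b) satisfy this assumption, with $\beta=33/32$, $m=66$ and $M/\kappa=64$.

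Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\lambda,\kappa,\beta,gN_{\max}$ and the drift class. They never depend on $M$, $K$, $\varepsilon$ or $V$. The letter $c$ denotes a positive constant of this kind.

### 2.2 Feedback models and drift classes

The rates are $q_{i,k}=q_i(k/K)$, where the functions $q_i:[0,1]\to[0,1/4]$ are fixed in advance and unknown. They belong to one of the following known classes.

- $\mathcal P_d$ consists of the polynomials of degree at most $d$.
- $\mathcal A_\rho$, for $\rho>1$, consists of the functions that are holomorphic near the disc $\{|z|\le\rho\}$ and bounded by one on it.
- $\mathcal S_r$ consists of the $C^\infty$ functions whose first $r$ derivatives are bounded by one.

**Proxy feedback.** After round $k$, the scheduler sees only proxies $\hat q_{i,k+1}\in[0,1/4]$, one for every prompt. Their average error is $\bar e=\frac1{MK}\sum_{i,k}|\hat q_{i,k+1}-q_{i,k}|$. Theorem 2 of Zong et al. (2026b) implies that, whenever $1\le\beta\le\kappa$, CERO satisfies
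$$\operatorname{Reg}/M\le 2\lambda\kappa K^{-1/2}+8\lambda\kappa\,\bar e+4\lambda(1+\kappa)V_K\tag{2}$$
for every rate path and every proxy sequence. We write $\mathcal R^{\rm px}(\mathcal F;\varepsilon,V)$ for the minimax value of $\mathbb E\operatorname{Reg}/M$. The infimum is over randomized schedulers. The supremum is over rates in $\mathcal F$ and proxy sequences with $V_K\le V$ and $\bar e\le\varepsilon$.

**Reward feedback.** Each response to prompt $i$ in round $k$ returns an independent Bernoulli$(p_{i,k})$ reward, where $p_{i,k}(1-p_{i,k})=q_{i,k}$. The scheduler sees only these rewards. The rate is then the reward variance that CERO's Beta proxy is designed to estimate. We write $\mathcal R^{\rm rw}(\mathcal F)$ for the minimax value of $\mathbb E\operatorname{Reg}/M$.

### 2.3 Exposure-path representation

Let $\mathcal X$ be the set of nondecreasing, 1-Lipschitz functions on $[0,1]$ with $x(0)=0$. It is compact in the supremum norm. A plan gives each prompt a path $x_i\in\mathcal X$ with $\dot x_i=N_{i,k}/N_{\max}$ on $((k-1)/K,k/K]$. For a scaled rate $a=4\lambda\kappa q$, define
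$$F_a(x)=\int_0^1a(t)e^{-a(t)x(t)}\dot x(t)\,dt .$$
Prompt $i$ contributes exactly $F_a(x_i)$ to (1) when $a$ is the step function with values $4\lambda\kappa q_{i,k}$.

Let $w(y)=(1-y)e^{-y}$. Since $\partial_a(ae^{-ax})=w(ax)\in[-1,1]$, we have
$$|F_a(x)-F_{a'}(x)|\le\|a-a'\|_1,\qquad |F_a(x)-F_a(y)|\lesssim\|\dot x-\dot y\|_1.\tag{3}$$
For continuously differentiable $a$, differentiating $1-e^{-a(t)x(t)}$ gives
$$F_a(x)=1-e^{-a(1)x(1)}-\int_0^1\dot a\,xe^{-ax}\,dt.\tag{4}$$
If $a$ is increasing and at most one, the last term is *convex* in $x$. With terminal exposure held fixed, averaging two schedules therefore loses value. All our lower bounds exploit this fact.

## 3. Extrapolate-and-Commit Algorithm

The scheduler has two integer parameters, an order $n$ and a spacing $h$. It observes the first $nh$ rounds, which form a fraction $\tau=nh/K$ of the horizon.

**Observations.** Under proxy feedback, let $Y_{i,k}=\hat q_{i,k+1}$. Any feasible allocation may be used in these opening rounds.

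Under reward feedback, each opening round gives $N_{\max}$ units to a fresh uniformly random set of $m$ prompts. This is feasible when $\tau\le1/\beta$. For a selected prompt, let $Y_{i,k}$ be $M/m$ times the unbiased sample variance of its rewards, and otherwise let $Y_{i,k}=0$. These observations have mean $q_{i,k}$, lie in $[0,\kappa]$, and are independent across rounds.

**Forecast.** For $u=1,\dots,h$, let $\omega_{u,0},\dots,\omega_{u,n-1}$ be the Lagrange basis polynomials for the nodes $(u+jh)/K$, $0\le j<n$. Average the $h$ interpolants:
$$\tilde q_i(t)=\frac1h\sum_{u=1}^h\sum_{j=0}^{n-1}Y_{i,u+jh}\,\omega_{u,j}(t).\tag{5}$$

> **Algorithm 1: Extrapolate and commit**
> 1. Run the $nh$ opening rounds and record the observations.
> 2. Compute (5) and clip its values to $[0,1/4]$.
> 3. Among feasible completions of the executed plan, find one that maximizes (1) under the forecast.
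> 4. Execute that completion.

Step 3 is a finite nonconcave optimization problem. We make no claim about its running time.

## 4. Performance Guarantees and Lower Bounds

Throughout this section, Assumption 1 holds and $K$ exceeds a constant. The upper bounds are proved in Appendix B, and the lower bounds in Appendices C and D.

**Polynomial drift.** For a fixed degree, proxy error and variation interact multiplicatively.

**Theorem 1 (Polynomial rates).** *Fix $d\ge1$. For $K^{-1/2}\le\varepsilon\le V\le1$,*
$$\mathcal R^{\rm px}(\mathcal P_d;\varepsilon,V)\asymp\varepsilon^{\frac1{d+2}}\,V^{\frac{d+1}{d+2}}.$$
*Under reward feedback,*
$$\mathcal R^{\rm rw}(\mathcal P_d)\asymp K^{-\frac1{2d+3}}.$$

The first rate improves on (2) whenever $\varepsilon\ll V$. It also limits every additive bound. Suppose that a scheduler guarantees $o(1)+A\bar e+\theta V_K$ on $\mathcal P_d$ as $K\to\infty$, with $\theta>0$ small. Taking $V=1$ and $\varepsilon$ a large multiple of $\theta^{d+2}$ shows that $A\gtrsim\theta^{-(d+1)}$.

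The scheduler in the first part of Theorem 1 is tuned to $\varepsilon$ and $V$. A pathwise guarantee with no drift term needs neither.

**Proposition 1 (Pathwise guarantee).** *Under proxy feedback, there is a scheduler with $\operatorname{Reg}/M\lesssim\bar e^{1/(d+2)}+1/K$ for all rates in $\mathcal P_d$ and all proxy sequences.*

**Analytic drift.** Define
$$\psi_\rho(\varepsilon)=\big(\log\tfrac1\varepsilon\big)^{-1/4}\exp\Big(-\sqrt{\log\rho\cdot\log\tfrac1\varepsilon}\Big).$$

**Theorem 2 (Analytic rates).** *Fix $\rho>1$. There is a constant $\varepsilon_0>0$ such that, for $K^{-1/2}\le\varepsilon\le\varepsilon_0$ and $1\le V\le\infty$,*
$$\mathcal R^{\rm px}(\mathcal A_\rho;\varepsilon,V)\asymp\psi_\rho(\varepsilon),\qquad \mathcal R^{\rm rw}(\mathcal A_\rho)\asymp\psi_\rho(K^{-1/2}).$$

**Finitely many bounded derivatives.** For this class, forecasting cannot improve the order of (2).

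**Theorem 3 (Smooth rates).** *Fix $r\ge1$. For $K^{-1/2}\le V\le1$ and $0\le\varepsilon\le V$,*
$$\mathcal R^{\rm px}(\mathcal S_r;\varepsilon,V)\asymp V,\qquad\mathcal R^{\rm rw}(\mathcal S_r)\asymp1.$$

The reward-feedback lower bounds hold even when every success probability $p_{i,k}$ is nondecreasing in $k$.

All the lower bounds also hold at $\beta=1$, where the total budget constraint is redundant. In that case a linear utility would require no forecast. Serving the $m$ largest current proxies would give regret $O(\bar e+(1+V_K)/K)$ per prompt, because each round could be optimized separately. The difficulty at $\beta=1$ is therefore created by the interaction of drift with saturation.

## 5. Conclusion

Under Assumption 1, we have found the order of the minimax same-path regret for polynomial, analytic and finitely smooth rates. Although the surrogate utility has diminishing returns, drift makes early decisions costly to reverse. As a result, a single forecast followed by commitment is minimax optimal for the first two classes.

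These are asymptotic statements about the surrogate objective, and the constants have not been optimized. They do not address downstream policy quality. The case $\beta=\kappa$ and the computational cost of attaining these rates remain open.

## Appendix A. Related Work

**Rollout allocation.** Zong et al. (2026a) analyze cross-epoch allocation with fixed utilities, using Fenchel duality in the manner of Agrawal and Devanur (2015). Zong et al. (2026b) add round capacities, proxy errors and the same-path benchmark. We use their model, and we use their guarantee (2) in two upper bounds.

**Non-stationary resource allocation.** Liu et al. (2022) study knapsack constraints under changing reward and consumption distributions. Cao et al. (2026) prove a lower bound for compute scheduling using two profiles that agree on the first half of the horizon. Theorem 3 is in the same spirit. Lyu and Cheung (2023) use forecasts of demand volume, including linearly growing demand. The coupling across time in these works comes from a shared budget. Our construction remains hard when that budget is redundant.

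**Bandits with trends.** In ordinary bandits, bounded variation already permits polynomially vanishing average regret (Besbes et al. 2014), and smoothness improves the exponent (Jia et al. 2023). Theorems 2 and 3 show that same-path allocation behaves differently.

Amichay and Mansour (2025) show that explore-then-commit is optimal up to logarithms for linearly rising rested arms. The balance between a commitment cost and a slope-estimation error, which gives the exponent $1/5$, is theirs. Our main task is to show that such a cost arises in (1) for every configuration in Assumption 1, uniformly as the drift tends to zero.

**Techniques.** Choosing a polynomial degree to balance noise amplification against truncation error is standard in analytic extrapolation; see Demanet and Townsend (2016). Here the observation window also shrinks with the noise. We further use Lagrangian decoupling in the style of Whittle (1988), the switching functions of optimal control, and Assouad's testing argument (see Tsybakov 2009).

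## Appendix B. Proof of the Upper Bounds

### B.1 Opening cost and forecast error

Let $W_k$ be the largest true value of a feasible plan that agrees with the executed plan through round $k$. Then $\operatorname{Reg}=W_0-W_K$. For a forecast $\tilde q$, write $\mathrm{Err}=\frac1{MK}\sum_{i,k}|\tilde q_i(k/K)-q_{i,k}|$. Clipping cannot increase this error.

**Lemma 1 (Opening and commitment).** *We have $W_0-W_k\lesssim Mk/K$. If a forecast-optimal completion is chosen after round $k$ and followed through round $k'$, then $W_k-W_{k'}\lesssim M\,\mathrm{Err}$.*

*Proof.* Replace the first $k$ rounds of an optimal plan by the executed rounds. Then delete at most $kC$ later units to restore the budget. At most $3kC$ units change, so (3) gives the first claim.

By (3), the true and forecast values of any plan differ by at most $4\lambda\kappa M\,\mathrm{Err}$. The chosen completion therefore has true value at least $W_k-8\lambda\kappa M\,\mathrm{Err}$, and this value is at most $W_{k'}$. ∎

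**Lemma 2 (Forecast error).** *For $\tau=nh/K\le1$, the forecast (5) satisfies*
$$\begin{aligned}\mathrm{Err}&\le \mathrm{Bias}+n6^n\tau^{-n}\bar e&&\text{under proxy feedback,}\\ \mathbb E\,\mathrm{Err}&\le \mathrm{Bias}+\kappa\sqrt n\,6^n\tau^{1/2-n}K^{-1/2}&&\text{under reward feedback.}\end{aligned}$$
*On $\mathcal P_{n-1}$ we have $\mathrm{Bias}=0$. On $\mathcal A_\rho$ we have $\mathrm{Bias}\lesssim\rho^{-n}/n$ if $\tau\le1/(2n)$.*

*Proof.* The nodes have spacing $\tau/n$. Hence, for $t\in[0,1]$,
$$\sum_j|\omega_{u,j}(t)|\le\sum_j\frac{(n/\tau)^{n-1}}{j!\,(n-1-j)!}=\frac{(2n/\tau)^{n-1}}{(n-1)!}\le6^n\tau^{1-n}=:\Lambda .$$
Proxy errors contribute at most $\Lambda K\bar e/h$ to $\mathrm{Err}$. Under reward feedback, $\tilde q_i(t)$ has variance at most $\kappa^2\Lambda^2/h$. Substituting $h=\tau K/n$ gives the two noise terms.

Noiseless interpolation is exact on $\mathcal P_{n-1}$. On $\mathcal A_\rho$, Hermite's remainder formula for nodes $t_j\in[0,\tau]$ bounds its error by
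$$\left|\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{q_i(z)}{z-t}\prod_j\frac{t-t_j}{z-t_j}\,dz\right|\le\frac{\rho}{\rho-1}\cdot\frac{\max\{t,\tau\}^n}{(\rho-\tau)^n}.$$
If $\tau\le1/(2n)$, then $(\rho-\tau)^{-n}\le2\rho^{-n}$. The average of $\max\{k/K,\tau\}^n$ over $k$ is at most $\frac1{n+1}+\frac1K+\tau^n\le\frac3n$. ∎

**Lemma 3 (Choice of order).** *Let $\tau_n=\rho^{-n}/n$ and fix $A\ge1$. For small $\varepsilon$ there are integers $n_-$ and $n_+$, tending to infinity as $\varepsilon\to0$, such that*
$$\tau_{n_\pm}\asymp\psi_\rho(\varepsilon),\qquad \tau_{n_-}^{n_-}\ge A^{n_-}\varepsilon,\qquad\tau_{n_+}^{n_+}\le\varepsilon .$$

*Proof.* Put $u=\log(1/\varepsilon)$ and $v=\log\rho$. Take $n=\sqrt{u/v}-\frac{\log u}{4v}+j$ with $j$ bounded. Then $\tau_n\asymp u^{-1/4}e^{-\sqrt{uv}}$, and
$$\log\tau_n^{-n}=vn^2+n\log n=u+n\big(2jv-\tfrac12\log v+o(1)\big).$$
Choose $j$ sufficiently negative for $n_-$ and sufficiently positive for $n_+$, in each case so that $n$ is an integer. ∎

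### B.2 Bounds that do not depend on the variation

By Lemma 1, Algorithm 1 has $\operatorname{Reg}/M\lesssim\tau+\mathrm{Err}$.

**Theorem 1, reward feedback.** Take $n=d+1$ and $\tau\asymp K^{-1/(2d+3)}$. Lemma 2 gives $\mathbb E\,\mathrm{Err}\lesssim\tau$.

**Theorem 2.** Under reward feedback, set $\varepsilon=K^{-1/2}$. In both models take $n=n_-$ with $A=24\rho$, and let $h=\lceil\tau_nK/n\rceil$. Since $\tau_n\ge24^n\varepsilon\ge n/K$, we have $\tau_n\le\tau\le2\tau_n$. For small $\varepsilon$ this gives $\tau\le\min\{1/(2n),1/\beta\}$. The bias is $O(\tau_n)$, and both noise terms are $O(n4^{-n}\rho^{-n})=O(\tau_n)$.

**Proposition 1.** Take $n=d+1$. Recompute the forecast and the completion after each round $k_j=n2^j<K$, using $h=2^j$. Let $j_0$ be the first index with $k_{j_0}/K\ge\bar e^{1/(d+2)}$. If $k_{j_0}\ge K$, the claim follows from $\operatorname{Reg}/M\le\lambda$. Otherwise Lemmas 1 and 2 give
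$$\operatorname{Reg}/M\lesssim\frac{k_{j_0}}K+\sum_{j\ge j_0}\bar e\Big(\frac K{k_j}\Big)^{d+1}\lesssim\bar e^{1/(d+2)}+\frac1K .$$

### B.3 Bounds that depend on the variation

The upper bounds in Theorem 3 follow from (2) and $\operatorname{Reg}/M\le\lambda$.

For the first part of Theorem 1, let $\tau_*=(\varepsilon/V)^{1/(d+2)}$. We must attain regret $O(V\tau_*)$. If $\tau_*>1/4$, then (2) suffices. Otherwise take $n=d+1$, $h=\lceil\tau_*K/n\rceil$ and $k=nh$, so that $\tau=k/K\in[\tau_*,2\tau_*]$.

**The opening.** Run CERO for $k$ rounds with budget $B'=\lfloor\tau B\rfloor$ and utility parameter $\lambda B'/(\tau B)$. This instance has utility $U(q,z/\tau)$, and its product $\lambda\kappa$ is unchanged.

Let $U_i=U(q_{i,K},\cdot)$. Fix an optimal plan for the original problem, with paths $x_i^*$ and terminal exposures $z_i^*$. The exposures $\lfloor\tau z_i^*\rfloor$ are feasible in the opening: list the units prompt by prompt and deal them cyclically over the $k$ rounds.

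Apply (2) to the opening with the constant rates $q_{i,K}$. The proxy error relative to these rates is at most $\varepsilon/\tau+V$, so
$$\sum_iU_i(z_{i,k}/\tau)\ge\sum_iU_i(z_i^*)-O\big(M(k^{-1/2}+\varepsilon/\tau+V)\big).\tag{6}$$

**A comparison completion.** On $(\tau,1]$ use the controls $\dot x_i^*((t-\tau)/(1-\tau))$, averaged within each round. This fractional plan respects both caps and gives prompt $i$ exactly $(1-\tau)z_i^*$ units.

Its entries and per-prompt running totals form one laminar family of sums. Its round totals and grand total form another. By network-flow integrality, there is an integer plan in which all these quantities are rounded up or down. That plan is a feasible completion, because $\lceil(1-\tau)B\rceil=B-B'$.

The resulting paths are within $3\tau+1/Z$ of $x_i^*$ at the grid points. The terminal exposures are within one of $z_{i,k}+(1-\tau)z_i^*$. Summation by parts writes the value of prompt $i$ as
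$$U_i(z_{i,K})-\sum_{l<K}\big[U(q_{i,l+1},z_{i,l})-U(q_{i,l},z_{i,l})\big].$$
By concavity and (6), the terminal terms lose $O(M(K^{-1/2}+\varepsilon+\tau V))$ in total against the optimal plan. Each bracket is Lipschitz in $z_{i,l}/Z$ with constant $4\lambda\kappa|q_{i,l+1}-q_{i,l}|$, so the brackets lose $O(M\tau V)$ in total.

This bounds $W_0-W_k$. Lemmas 1 and 2 bound $W_k-W_K$, and together they give
$$\operatorname{Reg}/M\lesssim K^{-1/2}+\varepsilon+\tau V+\varepsilon\tau^{-(d+1)}\lesssim V\tau_*.\qquad∎$$

## Appendix C. The Lock-In Construction

We first study a single prompt that pays a time-varying price for exposure. We tune the price so that an early schedule and a late schedule are nearly tied. Appendix D realizes this price through competition among prompts.

Set
$$T=\frac1{6\beta},\qquad X_0=1-T,\qquad\alpha=\frac{\min\{1,\lambda\kappa\}}{10},\qquad\phi(y)=ye^{-\alpha y},\qquad\pi_0=\alpha e^{-\alpha X_0}.$$
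On $[0,1]$, the function $\phi$ is strictly concave and $\frac12\le\phi'\le1$.

For $s\in[0,1]$, let $P_s$ be the continuous function that has slope $s$ on $(0,2T)$, has slope $-2$ on $(2T,3T)$, and vanishes on $[3T,1]$. Then $0\le P_s\le2T$. For $0<b\le\alpha/20$, the price is $\pi=\pi_0+bP_s$, which lies in $[0.9\alpha,1.02\alpha]$. By (4), the net value of a path is
$$L_a(x):=F_a(x)-\int_0^1\pi\dot x\,dt=1-e^{-a(1)x(1)}-\pi_0x(1)+\int_0^1\big[\dot\pi x-\dot a\,xe^{-ax}\big]dt.\tag{7}$$
The last integrand has derivative $\dot\pi-\dot a\,w(ax)$ with respect to $x$.

### C.1 The small-drift limit

Define
$$H_s(x)=\int_0^1\big[P_s'x-\phi(x)\big]dt,\qquad\chi_s(y)=sy-\phi(y).$$
The function $\chi_s$ is strictly convex, and $\chi_s(0)=0$. Let $x^D$ be the path that is flat on $[D,D+T]$ and has slope one elsewhere.

**Lemma 4 (Tied schedules).** *There are $s^*\in(0,1)$ and a nonempty compact set $\mathcal D\subset[T,2T]$ such that the maximizers of $H_{s^*}$ over $\{x\in\mathcal X:x(1)=X_0\}$ are exactly $x^0$ and the paths $x^D$ with $D\in\mathcal D$. Moreover, $\chi:=\chi_{s^*}$ satisfies $\chi(T)<0<\min_{\mathcal D}\chi$.*

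*Proof.* Fix $s\in[0,1]$ and a maximizer $x$. The endpoint constraint forces $x(t)\ge t-T$, so $D:=x(2T)\in[T,2T]$. After time $2T$ the integrand is strictly decreasing in $x$, so $x(t)=\max\{D,t-T\}$ there. Before time $2T$, the contribution to $H_s$ is
$$\int_0^D\chi_s(y)\,dy+\int_0^{2T}\chi_s(x)(1-\dot x)\,dt .$$
The measure $(1-\dot x)\,dt$ has mass $2T-D$ on $[0,2T]$. By strict convexity, it must be concentrated where $x\in\{0,D\}$, at whichever of these levels has the larger value of $\chi_s$. If the two values are equal, every split is optimal.

Thus $x=x_{u,D}$ for some $u\in[0,2T-D]$, where $x_{u,D}$ is flat on $[0,u]\cup[u+D,T+D]$ and has slope one elsewhere. This path remains feasible when $D$ is perturbed in either direction. Every maximizer therefore satisfies
$$0=\partial_DH_s(x_{u,D})=\int_{u+D}^{T+D}\big[P_s'(t)-\phi'(D)\big]dt.\tag{8}$$
If $\chi_s(D)\le0$, then $u=2T-D$ is optimal. The integrand in (8) is then negative, which forces $D=T$. If $D=T$ and $\chi_s(T)\ge0$, then $u=0$ is optimal. The integral in (8) is then $T\chi_s'(T)>0$, a contradiction.

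Only two possibilities remain. Either $x=x^0$ and $\chi_s(T)<0$, or $x=x^D$ with $D\in[T,2T]$ and $\chi_s(D)>0$. At $s=0$ only the first is possible, and at $s=1$ only the second. The sets of $s$ for which each occurs are closed and cover $[0,1]$, so they intersect at some $s^*\in(0,1)$. ∎

### C.2 Two nearly identical prompts

Call $f\in C^1[0,1]$ *admissible* if it is convex and nondecreasing with $f(0)=0$. For $\delta>0$, define two prompt types by
$$a^0(t)=\alpha+b(t-1),\qquad a^1(t)=a^0(t)-b\delta f(t),$$
and write $L_j=L_{a^j}$.

**Lemma 5 (Lock-in).** *For every $\gamma>0$ there is $\eta\in(0,\alpha/20]$ with the following property. Let $f$ be admissible, let $b,\tau,\delta>0$ satisfy $\max\{b,\tau,\delta f'(1)\}\le\eta$, and suppose that*
$$\Gamma:=f(T)+b\int_{4T}^1f\,dt-\gamma f(4T)>0.$$
*Then some $s\in(0,1)$ has both of these properties.*

1. *Each $L_j$ has a maximizer over $\mathcal X$ whose control $\dot x$ takes values in $\{0,1\}$ and switches at most three times.*
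2. *We have $\max L_j-L_j(x)\ge c\,b\min\{\tau,\delta\Gamma\}$ if $j=1$ and $x(\tau)\le\tau/2$, and also if $j=0$ and $x(\tau)\ge\tau/2$.*

*Neither $c$ nor $\eta$ depends on $f$.*

*Proof.* We choose a small radius $\xi\le T/8$ depending on $\gamma$, and then $\eta\le\xi$ depending on $\xi$. Implied constants in this proof depend only on $\alpha$ and $T$.

Let $\mathcal E$ be the closed $\xi$-neighborhood in $\mathcal X$ of the early schedules $\{x^D:D\in\mathcal D\}$. Let $\mathcal L$ be that of the late schedule $x^0$. These sets are disjoint. A maximizer of $L_j$ over one of them is called a *restricted maximizer*.

**Step 1: tuning the price.** Put $\Psi(X)=1-e^{-\alpha X}-\pi_0X$. Uniformly over $\mathcal X$, (7) gives
$$L_j(x)=\Psi(x(1))+b\big[H_s(x)+O(\eta)\big],\qquad\Psi(X)\le\Psi(X_0)-c(X-X_0)^2.\tag{9}$$
Let $H^*$ be the maximum in Lemma 4. One of the paths $\min\{x,X_0\}$ and $\max\{x,t-T\}$ ends at $X_0$ and lies within $|x(1)-X_0|$ of $x$. Hence $H_{s^*}(x)\le H^*+O(|x(1)-X_0|)$. It follows from (9) that, when $s=s^*+O(\eta)$, all restricted maxima equal $\Psi(X_0)+b[H^*+O(\eta)]$.

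Let $\Delta_j(s)=\max_{\mathcal E}L_j-\max_{\mathcal L}L_j$, so that $\Delta_j(s^*)=O(b\eta)$. The parameter $s$ enters (7) only through $bs\int_0^{2T}x$. The minimum of $\int_0^{2T}x$ over $\mathcal E$ exceeds its maximum over $\mathcal L$ by at least $T^2-4T\xi\ge T^2/2$. Thus each $\Delta_j$ is continuous and increases at rate at least $bT^2/2$. We can therefore fix $s=s^*+O(\eta)$ with
$$\Delta_0+\Delta_1=0.\tag{10}$$

By compactness there is $\zeta=\zeta(\xi)>0$ with the following property. Every path at distance at least $\xi$ from the maximizers in Lemma 4 has $|x(1)-X_0|\ge\zeta$ or $H_{s^*}(x)\le H^*-\zeta$. For small $\eta$, (9) shows that such a path falls below both restricted maxima by at least $b\zeta/2\ge b\tau$. In particular, restricted maximizers are local maximizers in $\mathcal X$, and every global maximizer is a restricted one.

**Step 2: switching structure.** Let $x$ be a restricted maximizer for $a=a^j$, and define
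$$\Sigma(t)=a(1)e^{-a(1)x(1)}-\pi_0+\int_t^1\big[\dot\pi-\dot a\,w(ax)\big]dt' .$$
By (7), the derivative of $L_j$ at $x$ in the direction $y-x$ is $\int_0^1\Sigma\,(\dot y-\dot x)\,dt$. So, almost everywhere, $\dot x=1$ where $\Sigma>0$ and $\dot x=0$ where $\Sigma<0$.

On $(0,2T)$ we have $\dot\Sigma=\dot a\,w(ax)-bs$. Here $\dot a$ is positive and nonincreasing. The product $ax$ is nondecreasing, and it is strictly increasing once $x>0$. Thus $\Sigma$ is concave on $[0,2T]$, and strictly concave where $x>0$. On $[2T,1]$ it is strictly increasing.

Consequently $\dot x=\mathbf 1\{\Sigma>0\}$ almost everywhere. This set is the union of at most one interval in $[0,2T]$ and one interval ending at time one, which proves the first claim. Since $x$ increases on $[3T,4T]$, we also have $\dot x=1$ on $[4T,1]$.

**Step 3: early schedules end with more exposure.** Suppose that the restricted maximizer $x$ is within $\xi$ of $x^D$, where $D\in\{0\}\cup\mathcal D$. It rises by at most $2\xi$ on the interval of length $3\xi$ before time $D+T$. It rises by at least $\xi$ on the interval of the same length after that time. So $\Sigma$ has a zero within $3\xi$ of $D+T$. Integrating $\dot\Sigma$ from that zero to time one gives
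$$\alpha e^{-\alpha x(1)}-\pi_0=b\big[\phi(X_0)-\phi(D)+P_s(D+T)+O(\xi)\big].$$

Let $y_E$ maximize $L_0$ over $\mathcal E$, and let $y_L$ maximize $L_1$ over $\mathcal L$. We have $P_s(T)=2T-sT$ and $P_s\le2T$, and $\phi(D)\ge\phi(T)$ for $D\in\mathcal D$. Hence
$$\alpha e^{-\alpha y_L(1)}-\alpha e^{-\alpha y_E(1)}\ge b\big[-\chi(T)-O(\xi)\big].$$
Since $\chi(T)<0$, Step 2 now gives, for small $\xi$,
$$y_E(t)-y_L(t)\ge cb\qquad(4T\le t\le1).\tag{11}$$

**Step 4: the two types prefer different schedules.** Write
$$L_0(x)-L_1(x)=b\delta\,Q(x),\qquad Q(x)=\int_0^1f(t)\,\bar w(t,x(t))\,\dot x(t)\,dt,$$
where $\bar w(t,y)$ is the average of $w(ay)$ over $a\in[a^1(t),a^0(t)]$. We have $\bar w(t,y)=\phi'(y)+O(\eta)$ and $\partial_y\bar w\le-\alpha/2$. The definitions of $y_E$ and $y_L$ give
$$\Delta_1-\Delta_0\ge b\delta\,[Q(y_L)-Q(y_E)].$$
By (11), the interval $[4T,1]$ contributes at least $cb\int_{4T}^1f$ to the bracket.

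For the interval $[0,4T]$, choose $D\in\mathcal D$ with $y_E$ within $\xi$ of $x^D$. Integrate by parts and use $x^D(4T)=x^0(4T)$. The contribution is
$$\int_0^{4T}f'\big[\phi(x^D)-\phi(x^0)\big]dt+O(\xi f(4T)).$$
We have $x^D\ge x^0$ everywhere, and $x^D-x^0\ge T/2$ on $[T/2,3T/2]$. The integral is therefore at least $\frac T4[f(3T/2)-f(T/2)]$, which is at least $\frac T4f(T)$ by convexity. Taking $\xi$ small relative to $\gamma$ and using (10), we obtain
$$\Delta_1=-\Delta_0\ge c\,b\delta\Gamma.\tag{12}$$

**Step 5: a wrong start cannot be repaired cheaply.** If $x$ and $\tilde x$ agree on $[2T,1]$, then (7) gives
$$L_j(\tilde x)-L_j(x)=b\int_0^{2T}\int_{x(t)}^{\tilde x(t)}\big[\chi'(y)+O(\eta)\big]dy\,dt.\tag{13}$$

Suppose that $x\in\mathcal E$ is within $\xi$ of $x^D$ and has $x(\tau)\le\tau/2$. On $[0,D]$, replace it by
$$\tilde x(t)=\min\{t,\ x(t)+\tau/2,\ x(D)\}.$$
The new path lies in $\mathcal X$. The difference $\tilde x-x$ lies in $[0,\tau/2]$ and equals $\tau/2$ on $[\tau,D-\xi]$. In (13) we have $y=t+O(\xi)$, so the gain is $\frac{b\tau}2[\chi(D)+O(\xi)]\ge cb\tau$.

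Suppose instead that $x\in\mathcal L$ and $x(\tau)\ge\tau/2$. On $[0,T]$, replace it by
$$\tilde x(t)=\max\{0,\ x(t)-\tau/2,\ x(T)-T+t\}.$$
Now $x-\tilde x$ lies in $[0,\tau/2]$ and equals $\tau/2$ on $[\tau,T-\xi]$. In (13) we have $y=O(\xi)$, so the gain is $\frac{b\tau}2[T(1-s^*)+O(\xi)]\ge cb\tau$.

To finish, consider type 1 and a path with $x(\tau)\le\tau/2$. If the path is in $\mathcal E$, it loses at least $cb\tau$ by Step 5. If it is in $\mathcal L$, it loses at least $cb\delta\Gamma$ by (12). Otherwise it loses at least $b\tau$ by Step 1. The argument for type 0 exchanges the roles of $\mathcal E$ and $\mathcal L$. ∎

### C.3 Filler prompts

**Lemma 6 (Prescribed switch times).** *For every $t_0\in[0,1]$, each of the controls $\mathbf 1_{[0,t_0]}$ and $\mathbf 1_{[t_0,1]}$ maximizes $L_a$ for some affine $a$ with slope $\pm5b$ and values in $[\alpha/4,9\alpha/4]$.*

*Proof.* Consider $a(t)=\alpha'\pm5b(t-t_0)$ with $\alpha'\in[\alpha/2,2\alpha]$. Its values lie in the stated range, so $a\le0.225$ and $w(ax)>1/2$. Since $|\dot\pi|\le2b$, the integrand in (7) is increasing in $x$ for the negative slope and decreasing for the positive slope. Given the endpoint, the best control is therefore of the form $\mathbf 1_{[0,u]}$ in the first case and $\mathbf 1_{[u,1]}$ in the second.

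In the first case, the derivative of the net value in $u$ is $a(u)e^{-a(u)u}-\pi(u)$. This is decreasing in $u$. At $u=t_0$ it is negative for $\alpha'=\alpha/2$ and positive for $\alpha'=2\alpha$.

In the second case, the derivative is
$$\pi(u)-a(u)+\int_u^1a(t)^2e^{-a(t)(t-u)}dt.$$
Its own derivative is at most $-3b+\max a^2-\min a^2\le-3b+0.45\cdot5b<0$. At $u=t_0$ the displayed expression is positive for $\alpha'=\alpha/2$. For $\alpha'=2\alpha$ it is at most $-0.98\alpha+(9\alpha/4)^2<0$.

In both cases some $\alpha'$ makes $t_0$ a stationary point of a concave function of $u$. ∎

## Appendix D. Proof of the Lower Bounds

**Proposition 2 (Hard instances).** *Under the hypotheses of Lemma 5, there is a finite family of instances with $V_K\le5b/(4\lambda\kappa)$. In each of them, every scaled rate is zero, $a^0$, $a^1$, or a filler from Lemma 6. Every scheduler has*
$$\mathbb E\operatorname{Reg}/M\ge c\,b\min\{\tau,\delta\Gamma\}-O(1/K)$$
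*on some member of the family, in each of the following settings:*

1. *proxy feedback, with suitable proxies satisfying $\bar e\le b\delta\tau f(\tau)/(4\lambda\kappa)$;*
2. *reward feedback, provided that $b\delta f(\tau)\sqrt{\tau K}$ is at most a small constant.*

*Proof.* **The pool.** Take one prompt of each type, with the maximizing controls from Lemma 5. Whenever one of these controls switches on at a time $t_0$, add a filler with control $\mathbf 1_{[0,t_0]}$. Whenever one switches off, add a filler with control $\mathbf 1_{[t_0,1]}$. The resulting block has at most eight prompts, and their controls sum to a constant integer $\ell\le8$.

Use $G=\lfloor\min\{M/(16\kappa),(M-m)/8\}\rfloor$ copies of this block. Assumption 1 gives $G\ge cM$, and we have $G\ell\le m/(2\beta)$. Add $m-G\ell$ fillers with control $\mathbf 1_{[0,t_*]}$, where
$$t_*=\frac{m/\beta-G\ell}{m-G\ell}\in[3T,1].$$
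This uses at most $8G+m\le M$ prompts. Give the remaining prompts rate zero and control zero.

In each block, an independent fair bit decides which of the two paired prompts has type 1. Nothing else depends on these bits. Under reward feedback, use the root $p\le1/2$ of $p(1-p)=q$ for nondecreasing rates and the other root for decreasing rates. All success probabilities are then nondecreasing.

**Decoupling.** Call the paths just specified $x_i^*$. Each maximizes its own net value. Together they use the full budget, $\sum_ix_i^*(1)=m/\beta=B/Z$, and they use the full capacity $m$ wherever $P_s>0$. Every feasible plan therefore satisfies
$$\sum_i\int_0^1\pi\dot x_i\,dt\le\pi_0\frac m\beta+bm\int_0^1P_s\,dt=\sum_i\int_0^1\pi\dot x_i^*\,dt .$$
Round all switch times of the $x_i^*$ down to multiples of $1/K$. Each block keeps its constant load, so the result is a feasible integer plan. By (3), this rounding and the passage to step-function rates cost $O(1/K)$ per prompt. For the executed paths $x_i$, we conclude that
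$$\operatorname{Reg}\ge\sum_i\big[\max L_{a_i}-L_{a_i}(x_i)\big]-O(M/K).\tag{14}$$
Every summand is nonnegative.

**Testing.** Fix a block and condition on the other bits. Consider the event $\{x(\tau)\le\tau/2\}$ for the first prompt of its pair. This event is determined by the scheduler's randomness and the feedback from rounds $k<\tau K$. Let $\mathrm{TV}$ be the total variation distance between the laws of this history under the two values of the bit. By Lemma 5, the prompt's expected contribution to (14) is at least
$$\tfrac12(1-\mathrm{TV})\cdot c\,b\min\{\tau,\delta\Gamma\}.$$

Under proxy feedback, report the type-0 rate for all paired prompts in rounds $k<\tau K$, and report true rates otherwise. Then $\mathrm{TV}=0$, and $\bar e$ satisfies the stated bound.

Under reward feedback, the pair produces at most $2gN_{\max}\tau K$ responses in those rounds. Its rates lie in the fixed interval $[\alpha/(8\lambda\kappa),1/40]$. Each response therefore contributes $O((b\delta f(\tau))^2)$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $\mathrm{TV}\le1/2$.

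Summing over the $G$ blocks and averaging over the bits proves the claim. ∎

We now choose the parameters, with $c_1$ a sufficiently small constant. In each case the main term is at least of order $K^{-1/2}$, so the $O(1/K)$ term is absorbed for large $K$.

**Theorem 1.** Take $f(t)=t^d$ and $\gamma=4^{-d}/2$. Then $\Gamma\ge T^d/2$, and all rates lie in $\mathcal P_d$.

Under proxy feedback, let $b=c_1V$ and $\delta=\tau=c_1(\varepsilon/V)^{1/(d+2)}$. We have $b\delta\tau f(\tau)=c_1^{d+3}\varepsilon$, so $\bar e\le\varepsilon$ and $V_K\le V$. The regret per prompt is at least of order $b\tau\asymp\varepsilon^{1/(d+2)}V^{(d+1)/(d+2)}$.

Under reward feedback, let $b=c_1$ and $\delta=\tau=c_1K^{-1/(2d+3)}$. Then $b\delta f(\tau)\sqrt{\tau K}=c_1^{d+5/2}$, and the regret per prompt is at least of order $K^{-1/(2d+3)}$.

**Theorem 2.** Under reward feedback, set $\varepsilon=K^{-1/2}$. In both models take $n=n_+$ from Lemma 3, and let
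$$f(t)=t^n,\qquad\gamma=1,\qquad b=c_1,\qquad\delta=\rho^{-n},\qquad\tau=\tau_n.$$
On $\{|z|\le\rho\}$, every scaled rate is bounded by $2\alpha+5b(\rho+1)+b\le4\lambda\kappa$. Hence the rates lie in $\mathcal A_\rho$, and also $V_K\le1$.

For small $\varepsilon$, both $\tau$ and $\delta f'(1)=n\rho^{-n}$ are at most $\eta$. Since $4T\le2/3$, we have
$$\Gamma\ge b\,\frac{1-(4T)^{n+1}}{n+1}-(4T)^n\gtrsim\frac1n .$$
Because $f(\tau)\le\varepsilon$ and $\delta\to0$, we obtain $\bar e\le\varepsilon$ in the first setting of Proposition 2, and the condition in the second setting holds. The regret per prompt is at least of order $\min\{\tau_n,\rho^{-n}/n\}=\tau_n\asymp\psi_\rho(\varepsilon)$.

**Theorem 3.** Fix an admissible $f\in C^\infty$ that vanishes on $[0,T/2]$ and has $f(T)>0$. Take $\gamma=f(T)/(2f(4T))$, so that $\Gamma\ge f(T)/2$. Let $\delta=\tau=c_1$ and $b=c_1V$, with $V=1$ under reward feedback. The rates lie in $\mathcal S_r$ and have $V_K\le V$. Since $f(\tau)=0$, the proxies are exact and the reward-feedback condition holds. Proposition 2 gives regret at least of order $V$ per prompt. ∎
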